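\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\Be{\mathrm{Beta}}

\begin{document}

\title{Privacy without Boundedness:\\ Posterior Sampling in Polynomial and Concave Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Fienberg and Smola showed that one posterior sample is $4B$-differentially private when the log-likelihood is bounded by $B$. This hypothesis fails for mixtures, hidden Markov models and topic models under their usual priors. We give two results that remove it. Both concern the same sampler, hold for every dataset, and do not depend on the dimension. First, if the likelihood is a polynomial of degree $D$ in a block of parameters with a log-concave prior, then the log-likelihood only needs to be bounded on average over that block. With $n$ records the privacy loss is $4B+O(D\log(nD/\delta))$, and tempering reduces it proportionally. The case $D=0$ is the original theorem, and the new term is optimal up to a constant for every $D\ge2$. Second, for models in which a power of the likelihood is concave, we find the exact worst-case privacy curve: it is that of the Beta--Bernoulli model. In these models a prior with enough pseudo-counts makes untempered samples $(\epsilon,\delta)$-private for any $\epsilon,\delta>0$ and all $n$, with no loss of asymptotic efficiency.
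\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many widely used Bayesian models have probabilities as their parameters: mixture weights, transition matrices, topics, or the conditional tables of a graphical model. These probabilities can be arbitrarily close to zero, so the log-likelihood is unbounded. When some variables are hidden, the posterior is not conjugate and may have many modes.

Differential privacy (DP) asks that the output distribution of an algorithm change little when one record is replaced \citep{dwork06}. \citet[Theorem~4 of the arXiv version]{wfs} proved that a single posterior sample is $4B$-DP whenever $|\log p(x|\theta)|\le B$. Later work has relaxed this bound for conjugate families \citep{geumlek,ponnoprat,zhou} and for Lipschitz log-likelihoods with strongly log-concave posteriors \citep{minami,gll}. The models above belong to neither group, and the usual remedy is to truncate the parameter space \citep{foulds}.

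In this paper we show that truncation is unnecessary if a small $\delta$ is allowed. Specifically:
\begin{itemize}
\item Suppose the likelihood is a polynomial of degree $D$ in some of the parameters, these parameters have a log-concave prior, and the log-likelihood is bounded by $B$ after they are averaged out. Then one sample at inverse temperature $\beta$ is $(\epsilon,\delta)$-DP with
\[
\epsilon=4\beta B+3\beta D\log\frac{C(1+\beta nD)^2}{\delta},
\]
where $C$ is a universal constant (Theorem~\ref{thm:poly}). The posterior need not be log-concave. Taking $D=0$ recovers the theorem of \citet{wfs}, with its constant. For $D\ge2$ both $\log n$ and $\log(1/\delta)$ are necessary.

\item Suppose $p(x|\theta)^{1/s}$ is concave in $\theta$ and the prior has pseudo-count $a\ge1$, as a Dirichlet prior with parameters at least $a$ does. Then two neighboring posteriors are never easier to distinguish than $\Be(a+s,a)$ and $\Be(a,a+s)$ (Theorem~\ref{thm:concave}). This is attained at every $\epsilon$ and every $n$. The threshold $a=1$ is also sharp: below it, no guarantee uniform in $n$ exists.
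\end{itemize}

Both proofs reduce the problem to one dimension by localization, a method already used for privacy by \citet{gllst}. The comparison with earlier work is easier once the results are stated, so we postpone it to Section~\ref{sec:related}.

\section{Notations and Preliminary}

A dataset is $X=(x_1,\dots,x_n)\in\cX^n$. Two datasets are neighbors if they differ in one record. Given a prior $\pi$ and $\beta>0$, write
\[
\pi_X(d\theta)\propto\prod_{i=1}^np(x_i|\theta)^\beta\,\pi(d\theta).
\]
We assume that these measures can be normalized. The ordinary posterior has $\beta=1$. The one-posterior-sample (OPS) mechanism of \citet{wfs} releases a draw from $\pi_X$. Our upper bounds never use that $p(\cdot|\theta)$ integrates to one. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Differential privacy}

For probability measures $P,Q$ and $\epsilon\ge0$, let
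\[
H_\epsilon(P\|Q)=\sup_S\{P(S)-e^\epsilon Q(S)\}=\int(dP-e^\epsilon dQ)_+ .
\]
\begin{definition}
OPS is $(\epsilon,\delta)$-DP if $H_\epsilon(\pi_X\|\pi_{X'})\le\delta$ for all neighbors $X,X'$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{definition}
It is sufficient that $\log(d\pi_X/d\pi_{X'})\le\epsilon$ with $\pi_X$-probability at least $1-\delta$. To handle several samples we use the R\'enyi divergence $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\E_Q(dP/dQ)^\alpha$, which is additive over independent draws.

\begin{lemma}[\citealp{dong,mironov}]\label{lem:renyi}
Let $\alpha>1$. If $H_\epsilon(P\|Q)\le H_\epsilon(P^*\|Q^*)$ and $H_\epsilon(Q\|P)\le H_\epsilon(Q^*\|P^*)$ for all $\epsilon\ge0$, then $D_\alpha(P\|Q)\le D_\alpha(P^*\|Q^*)$. Also, $H_\epsilon(P\|Q)\le\delta$ whenever $\epsilon\ge D_\alpha(P\|Q)+\log(1/\delta)/(\alpha-1)$.
\end{lemma}

\subsection{Localization and the Remez inequality}

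A \emph{needle} is a probability measure on a nondegenerate line segment whose density is the exponential of an affine function. We use the localization lemma of \citet{ls} in the following form, which is the case of a linear objective in the theorem of \citet{fg}.

\begin{lemma}[Localization]\label{lem:loc}
Let $g_1,g_2$ be continuous on a compact convex set $K\subset\R^d$. Suppose a log-concave probability measure $\mu$ on $K$ has $\int g_1d\mu\ge0$ and $\int g_2d\mu>0$. Then either some point of $K$ has $g_1\ge0$ and $g_2>0$, or some needle $\mu'$ in $K$ has $\int g_1d\mu'=0$ and $\int g_2d\mu'>0$.
\end{lemma}

The Remez inequality \citep[Section~5.1]{be} states that if $P$ is a real polynomial of degree at most $m$, and $E$ is a subset of positive measure of an interval $J$, then $\sup_J|P|\le T_m(2|J|/|E|-1)\sup_E|P|$. Here $T_m$ is the Chebyshev polynomial. We need two standard consequences.

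\begin{lemma}\label{lem:remez}
Let $W=|P|^\beta$, where $P$ is a nonzero real polynomial in one variable and $\beta\deg P\le N$.
\begin{enumerate}
\item[(i)] On a compact interval $J$, the set where $W\ge e^{-1}\sup_JW$ has measure at least $|J|/(2N+1)^2$.
\item[(ii)] For $t\ge L>0$, $W(t)\le(4t/L)^N\sup_{[0,L]}W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $N>0$, and recall that $T_m(y)\le(y+\sqrt{y^2-1})^m$ for $y\ge1$. If $|E|\ge(1-\eta)|J|$ with $\eta=(2N+1)^{-2}$, then
\[
\sup_JW\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^N\sup_EW=(1+1/N)^N\sup_EW .
\]
Since $(1+1/N)^N<e$, the set $E=\{W<e^{-1}\sup_JW\}$ cannot be this large. This proves (i). For (ii), take $J=[0,t]$ and $E=[0,L]$.
\end{proof}

\section{Polynomial models and differential privacy}

In this section we replace the uniform bound on the log-likelihood by a bound on its prior average. We then show that the resulting privacy loss has the right order and that the sample is accurate.

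\subsection{Preserving Privacy without a Uniform Bound}

Write $\theta=(z,w)$, where $z$ lies in any measurable space and $w\in\R^d$. We call a model \emph{polynomial of degree $D$} if the following two conditions hold.
\begin{itemize}
\item The prior of $z$ is arbitrary, and the prior $\mu_z$ of $w$ given $z$ is log-concave.
\item For all $x$ and $z$, the function $w\mapsto p(x|z,w)$ agrees on the support of $\mu_z$ with a polynomial of degree at most $D$, and is not identically zero there.
\end{itemize}
Every model with positive likelihood, under any prior, is polynomial of degree $0$: take $z=\theta$. Define
\[
\bar\ell(x|z)=\int\log p(x|z,w)\,\mu_z(dw),\qquad
\Delta=\sup_{x,x',z,z'}\big\{\bar\ell(x|z)-\bar\ell(x'|z)-\bar\ell(x|z')+\bar\ell(x'|z')\big\}.
\]
Lemma~\ref{lem:moments} below shows that $\bar\ell$ is finite. If $|\bar\ell|\le B$, then $\Delta\le4B$. If $\bar\ell$ is $L$-Lipschitz in $x$ and $\|x\|\le R$, then $\Delta\le4LR$. If there is no parameter $z$, then $\Delta=0$ and nothing has to be bounded.

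\begin{theorem}\label{thm:poly}
In a polynomial model of degree $D$, for all $n$, $\beta>0$ and $\delta\in(0,1)$, one sample from $\pi_X$ is $(\epsilon,\delta)$-DP with
\[
\epsilon=\beta\Delta+3\beta D\log\frac{C(1+\beta nD)^2}{\delta}.
\]
If $D=0$, it is $\beta\Delta$-DP.
\end{theorem}

The danger is that the other records push the posterior against the zero set of one record's likelihood. The next lemma limits how far they can push.

\begin{lemma}[Polynomials under a polynomial tilt]\label{lem:moments}
Let $\mu$ be a log-concave probability measure on $\R^d$. Let $P,q$ be real polynomials that do not vanish identically on its support, with $\beta\deg P\le N$ and $\deg q\le D$, where $D\ge1$. Put $d\nu\propto|P|^\beta d\mu$ and $G=\exp\int\log|q|\,d\mu$. Then $0<G<\infty$ and
\[
\E_\nu(|q|/G)^{1/D}\le C(N+1),\qquad \E_\nu(|q|/G)^{-1/(2D)}\le C(N+1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: needles.} Suppose $\mu$ is a needle. After an affine change of variable, its density is proportional to $e^{-\lambda t}$ on $[0,T]$, where either $T=1$ and $0\le\lambda\le1$, or $T>1$ and $\lambda=1$. In both cases $\E_\mu t\le1$. Write $W=|P|^\beta$, and write $\nu(t)$ for the density of $\nu$.

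Fix $t\in[0,T]$. On $J=[0,\max(1,t)]$ the exponential weight is at least $e^{-\lambda t-1}$. Bounding the normalizing constant from below by Lemma~\ref{lem:remez}(i) on $J$ gives
\begin{equation}\label{eq:density}
\nu(t)\le\frac{A}{\max(1,t)},\qquad A=e^2(2N+1)^2 .
\end{equation}
Next let $L=N+1$ and suppose $16L\le t\le T$, so that $\lambda=1$. By Lemma~\ref{lem:remez}(i), $\int_0^LW(r)e^{-r}dr\ge e^{-L-1}\sup_{[0,L]}W/(4L)$. Together with part (ii) this gives
\[
\nu(t)\le4Le^{L+1}(4t/L)^Le^{-t}\le e^{-t/2}.
\]
The last step uses $\log(4eL)\le2.4L$, and $3.4+\log(4y)\le y/2$ for $y=t/L\ge16$. Hence $\E_\nu t\le17L$.

For $\zeta\in\mathbb C$ put $R_\zeta(t)=|t-\zeta|/(1+|\zeta|)$. If $r\le1/2$, the set $\{R_\zeta\le r\}$ has length at most $2r(1+|\zeta|)$, and on it $\max(1,t)\ge(1+t)/2\ge(1+|\zeta|)/4$. So \eqref{eq:density} gives $\nu(R_\zeta\le r)\le8Ar$, a bound that is trivial for $r>1/2$. Also $R_\zeta\le1+t$. Therefore
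\begin{equation}\label{eq:onefactor}
\E_\nu R_\zeta\le18(N+1),\qquad \E_\nu R_\zeta^{-1/2}\le2\sqrt{8A}.
\end{equation}
Let $G_\zeta=\exp\E_\mu\log R_\zeta$. Jensen's inequality gives $G_\zeta\le\E_\mu R_\zeta\le1$. Combined with \eqref{eq:onefactor} for $P=1$ and $N=0$, it also gives $G_\zeta\ge1/(32e^2)$. On the line, $|q|/G$ is the product of $R_\zeta/G_\zeta$ over the at most $D$ complex roots of $q$. H\"older's inequality and \eqref{eq:onefactor} now prove both claims, with a bound $M=C(N+1)\ge1$.

\emph{Step 2: localization.} Suppose $\mu$ has compact support and $P,q>0$ on $\R^d$. Let $\sigma\in\{1/D,-1/(2D)\}$, and suppose that $\E_\nu(q/G)^\sigma>M$. Apply Lemma~\ref{lem:loc} to
\[
g_1=-\sigma\log(q/G),\qquad g_2=\big((q/G)^\sigma-M\big)P^\beta .
\]
At a point where $g_1\ge0$ we have $g_2\le0$, so the lemma supplies a needle. The equation $\int g_1d\mu'=0$ says that $q$ has the same geometric mean $G$ on this needle. Then $\int g_2d\mu'>0$ contradicts Step~1.

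\emph{Step 3: limits.} To remove compact support, restrict $\mu$ to growing balls. Dominated convergence applies when $q$ is bounded away from zero, because $\mu$ has moments of all orders. For general $P$ and $q$, apply this case to $P^2+\eta$ and $q^2+\eta$, with $\beta/2$ and $2D$ in place of $\beta$ and $D$, and let $\eta\downarrow0$. The geometric mean of $q^2+\eta$ decreases to $G^2<\infty$. Since $\mu$ has a density on its affine hull, $P$ and $q$ are nonzero almost everywhere. The first inequality therefore passes to the limit and forces $G>0$. The second follows by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Assume $\Delta<\infty$. Let $X$ contain $x$ where $X'$ contains $x'$, and put $g(\theta)=\log p(x|\theta)-\log p(x'|\theta)$. By Jensen's inequality,
\begin{equation}\label{eq:loss}
\log\frac{d\pi_X}{d\pi_{X'}}(\theta)=\beta g(\theta)-\log\E_{\pi_{X'}}e^{\beta g}\le\beta\big(g(\theta)-\E_{\pi_{X'}}g\big).
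\end{equation}
If $D=0$, then $g$ has oscillation at most $\Delta$ and we are done. Otherwise write
\[
g=\big[\bar\ell(x|z)-\bar\ell(x'|z)\big]+D(Y_x-Y_{x'}),\qquad Y_x=\frac{\log p(x|z,w)-\bar\ell(x|z)}{D}.
\]
The term in brackets has oscillation at most $\Delta$. Under either posterior, the law of $w$ given $z$ is a tilt of $\mu_z$ as in Lemma~\ref{lem:moments}, with $N=\beta nD$. Put $M=C(N+1)$ and average the lemma over $z$. Under either posterior, and for any record $y$,
\[
\E e^{Y_y}\le M,\qquad \E e^{-Y_y/2}\le M .
\]
In particular $g$ is integrable. By H\"older's inequality,
\[
\E e^{(Y_x-Y_{x'})/3}\le(\E e^{Y_x})^{1/3}(\E e^{-Y_{x'}/2})^{2/3}\le M,
\]
and the same holds with $x$ and $x'$ exchanged. Jensen's inequality gives $\E_{\pi_{X'}}(Y_{x'}-Y_x)\le3\log M$. Markov's inequality gives $Y_x-Y_{x'}\le3\log(M/\delta)$ with $\pi_X$-probability at least $1-\delta$. On that event, \eqref{eq:loss} is at most $\beta\Delta+3\beta D\log(M^2/\delta)$.
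\end{proof}

Any target $(\epsilon,\delta)$ is thus met by running the sampler with
\begin{equation}\label{eq:beta}
\beta=\min\Big\{1,\ \frac{\epsilon}{\Delta+3D\log(C(1+nD)^2/\delta)}\Big\}.
\end{equation}

\paragraph{Models that are covered.}
Give each unknown probability vector an independent Dirichlet prior with parameters at least $1$. Then $\Delta=0$ in each of the following models.
\begin{enumerate}
\item A discrete Bayesian network on $D$ nodes has degree at most $D$, whichever nodes are hidden.
\item A discrete hidden Markov model with records of length $T$ has degree at most $2T$.
\item Latent Dirichlet allocation, with the topics as the parameter and documents of length $T$ as records, has degree at most $T$.
\end{enumerate}
The numbers of states, topics and words do not enter the bound.

\paragraph{Sparse Dirichlet priors.}
A Dirichlet$(a_1,\dots,a_m)$ prior on one simplex is covered for all $a_j>0$, with $D$ replaced by $kD$, where $k=\lceil1/\min_ja_j\rceil$. To see this, take independent $y_j>0$ with the log-concave densities proportional to $y^{ka_j-1}e^{-y^k}$, and put $S=\sum_jy_j^k$. Then $\theta=(y_j^k/S)_j$ has the given prior and is independent of $S$. The function $S^Dp(x|\theta)$ is a polynomial of degree $kD$ in $y$, and using it as the likelihood leaves the posterior of $\theta$ unchanged.

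\subsection{Accuracy and Near-Optimality}

The bound grows with $n$, unlike the bound $4B$. This growth is real, even in one dimension.

\begin{proposition}\label{prop:lower}
For each $D\ge2$ there is a polynomial model of degree $D$, with $\Delta=0$ and the uniform prior on $[0,1]$, that has the following property. Let $n\ge2$, $\kappa=1-e^{-\beta D}$ and $0<\delta\le\kappa/4$. If OPS is $(\epsilon,\delta)$-DP, then
\[
\epsilon\ge\beta D\log\frac{\kappa(1+\beta nD)}{33\,\delta}.
\]
For $\delta\le(\kappa/33)^2$ this matches Theorem~\ref{thm:poly} up to a universal factor.
\end{proposition}
\begin{proof}
Let $D'=2\lfloor D/2\rfloor$. Three outcomes have probabilities $(2t-1)^{D'}/3$, $(1-t)^D/3$ and $t^D/3$, and a fourth takes the remainder. Let $X$ and $X'$ share $n-1$ copies of the first outcome, and end in the second and third outcome respectively. The shared records give the posterior $\nu\propto|2t-1|^{N_0}$, where $N_0=\beta D'(n-1)\ge\beta nD/3$.

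Put $r=2\delta/(\kappa(N_0+1))\le1/2$ and $S=[0,r]$. Since $\pi_X$ reweights $\nu$ by a decreasing function,
\[
\pi_X(S)\ge\nu(S)=\tfrac12\big(1-(1-2r)^{N_0+1}\big)\ge\tfrac12(1-e^{-4\delta/\kappa})\ge\delta/\kappa .
\]
By symmetry $\pi_X$ and $\pi_{X'}$ have the same normalizing constant, so $\pi_{X'}(S)\le(2r)^{\beta D}\pi_X(S)$. Privacy then forces $1-e^\epsilon(2r)^{\beta D}\le\kappa$. This is $\epsilon\ge\beta D\log(1/(2er))$, and the claim follows from $12e<33$.
\end{proof}

The Remez inequality also shows that the sample fits every dataset well.

\begin{proposition}\label{prop:accuracy}
Consider a polynomial model of degree $D$ with no parameter $z$ and the uniform prior on a convex body in $\R^d$. Let $L_X(\theta)=\sum_i\log p(x_i|\theta)$. For every $X$,
\[
\max_\theta L_X(\theta)-\E_{\pi_X}L_X\le\frac{1+2d\log(1+2\beta nD)}{\beta}.
\]
\end{proposition}
\begin{proof}
Let $\theta^*$ be a maximizer and $\eta=(1+2\beta nD)^{-2}$. By Lemma~\ref{lem:remez}(i), the set $\{\beta L_X\ge\beta L_X(\theta^*)-1\}$ occupies at least a fraction $\eta$ of each segment from $\theta^*$ to the boundary. In polar coordinates about $\theta^*$, its prior mass is therefore at least $\eta^d$. Finally, $\beta\E_{\pi_X}L_X\ge\log\int e^{\beta L_X}d\pi$, because the difference is $\mathrm{KL}(\pi_X\|\pi)$.
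\end{proof}

With \eqref{eq:beta}, $\epsilon\le1$ and $n\ge2$, the excess loss per record is $O\big(dD\log(nD)\log(nD/\delta)/(\epsilon n)\big)$. This holds even when the maximizer lies on the boundary.

\subsection{Discussions and comparisons}

A positive $\delta$ cannot be avoided. By the identity in \eqref{eq:loss}, pure DP fails whenever the log-likelihood ratio of two records is essentially unbounded under the prior. Some condition on the prior of $w$ is also needed: a Bernoulli model with a uniform prior on $\{\eta,1-\eta\}$ has no privacy as $\eta\to0$. Clipping the likelihood or truncating the parameter space does give pure DP, but for a different posterior.

At $\beta=1$ the bound of Theorem~\ref{thm:poly} is large, and Proposition~\ref{prop:lower} shows that tempering is necessary in general. That example has two modes, which suggests asking what happens under concavity.

\section{Concave models and their exact privacy curve}

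Let $\Theta\subset\R^d$ be open and convex, and let $s>0$. We call a model \emph{concave of order $s$} if $p(x|\cdot)^{1/s}$ is positive and concave on $\Theta$ for every $x$. Tempering replaces $s$ by $\beta s$, so we take $\beta=1$ in this section.

Any likelihood that is affine in $\theta$ has order $1$. Examples are mixtures $\sum_j\theta_jk_j(x)$ of arbitrary known densities, censored or misclassified categorical data, and quantum state tomography. Neither the data nor the score has to be bounded.

A \emph{chord} is a nonempty intersection of $\Theta$ with a line, identified with an interval $(c_-,c_+)$. On a chord put $\omega(t)=(t-c_-)(c_+-t)$, where a factor is replaced by $1$ if its endpoint is infinite.

\begin{definition}
A prior density $\pi$ has \emph{pseudo-count} $a\ge1$ if $\pi/\omega^{a-1}$ is log-concave on every chord.
\end{definition}

Every log-concave prior has pseudo-count $1$. On a polytope $\{A_1>0,\dots,A_m>0\}$ with affine $A_j$, a density proportional to $\prod_jA_j^{a_j-1}$ with all $a_j\ge a$ has pseudo-count $a$, since the two ends of a chord are zeros of two different $A_j$. This includes Dirichlet priors. The same argument applies to $(\det\theta)^{a-1}$ on positive definite matrices of trace one, because on a chord the determinant is a product of positive affine functions.

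\subsection{The Beta--Bernoulli Model Is the Worst Case}

\begin{theorem}\label{thm:concave}
Let the model be concave of order $s$, and let the prior have pseudo-count $a\ge1$. For all $n$ and all $\epsilon\ge0$, one posterior sample is $(\epsilon,\delta_{a,s}(\epsilon))$-DP, where
\[
\delta_{a,s}(\epsilon)=H_\epsilon\big(\Be(a+s,a)\,\|\,\Be(a,a+s)\big).
\]
\end{theorem}

For example, $\delta_{1,1}(\epsilon)=1/(1+e^\epsilon)$. Equality holds for one Bernoulli observation, with its likelihood raised to the power $s$, under the $\Be(a,a)$ prior. It holds for every $n$ if we add an outcome of constant probability and use it for the other $n-1$ records. So no point of the curve can be improved.

\begin{proof}
Let $f^s$ and $g^s$ be the likelihoods of the records in which $X$ and $X'$ differ, and put $u=\log(f/g)$. Then $d\pi_X/d\pi_{X'}\propto e^{su}$.

We compare with the law of $\log(\xi/(1-\xi))$ for $\xi\sim\Be(a,a+s)$. Its density is
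\[
m(v)\propto\frac{e^{av}}{(1+e^v)^{2a+s}} .
\]
Let $M$ be its distribution function, $Q=M^{-1}$ and $I=m\circ Q$, so that $Q'=1/I$. Since $m$ is log-concave, $I$ is concave on $[0,1]$, with $I(0)=I(1)=0$. Hence both $I(y)$ and $I(1-y)$ are subadditive. The two Beta laws have likelihood ratio $(\xi/(1-\xi))^s$, so
\begin{equation}\label{eq:model}
\int_0^1e^{sQ}=1,\qquad \delta_{a,s}(\epsilon)=\int_0^1(e^{sQ}-e^\epsilon)_+ .
\end{equation}

\emph{Step 1: reduction to a segment.} Suppose $H_\epsilon(\pi_X\|\pi_{X'})>\delta:=\delta_{a,s}(\epsilon)$. This persists after conditioning both posteriors on a large enough compact convex set $K$ in the interior of $\{\pi>0\}$. Let $F_1$ and $F_0$ be the conditioned densities of $\pi_X$ and $\pi_{X'}$. They are positive and continuous on $K$. Apply Lemma~\ref{lem:loc} to the uniform measure on $K$, with
\[
g_1=F_0-F_1,\qquad g_2=(F_1-e^\epsilon F_0)_+-\delta F_0 .
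\]
At a point where $g_1\ge0$ we have $g_2\le0$. So we obtain a needle on which $F_0$ and $F_1$ have equal integrals and the bound still fails. The likelihoods of the shared records and the density of the needle are all log-concave. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E_\rho\Big(\frac{e^{su}}{\E_\rho e^{su}}-e^\epsilon\Big)_+\le\delta_{a,s}(\epsilon)
\end{equation}
for a probability density $\rho=h\,\omega^{a-1}g^s$ on a compact subinterval $J$ of a chord, where $h$ is positive, continuous and log-concave. Let $F$ be the distribution function of $\rho$.

\emph{Step 2: a pointwise bound.} We claim that at every interior point $t_0$ of $J$ where $f$ and $g$ are differentiable,
\begin{equation}\label{eq:pointwise}
\rho(t_0)\ge u'(t_0)\,I(F(t_0)),\qquad \rho(t_0)\ge-u'(t_0)\,I(1-F(t_0)).
\end{equation}
Reflecting the line exchanges the two inequalities, so we prove the first.

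Let $A_-(t)=t-c_-$, or $A_-=1$ if $c_-=-\infty$. Since $f$ is positive and concave on the chord, $f'/f\le A_-'/A_-$ at $t_0$. If $g'(t_0)\ge0$, let $A_+=1$. Otherwise let $A_+$ be the tangent line of $g$ at $t_0$. In that case $A_+\ge g>0$ on the chord, so $c_+$ is finite and $A_+(t)\propto b-t$ for some $b\ge c_+$. In both cases $v=\log(A_-/A_+)$ is nondecreasing and $u'(t_0)\le v'(t_0)$. If $v$ is constant there is nothing to prove. Otherwise $v'$ is a positive multiple of $1/(A_-A_+)$.

Choose $\tau\in\R$ with $M(v(t_0)+\tau)=F(t_0)$, and define on $J$
\[
\tilde m=m(v+\tau)\,v'\ \propto\ \frac{A_-^{a-1}A_+^{a+s-1}}{(A_++e^\tau A_-)^{2a+s}} .
\]
By the choice of $\tau$, on each side of $t_0$ the integral of $\tilde m$ is at most that of $\rho$. Moreover,
\[
\frac{\rho}{\tilde m}\ \propto\ h\cdot\Big(\frac{\omega}{A_-A_+}\Big)^{a-1}\cdot(A_++e^\tau A_-)^{2a+s}\cdot\Big(\frac{g}{A_+}\Big)^s .
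\]
Up to a constant, $\omega/(A_-A_+)$ equals $1$, $c_+-t$ or $(c_+-t)/(b-t)$. Each of these is log-concave, so the first three factors are log-concave. The last factor is log-concave if $g'(t_0)\ge0$. Otherwise it is at most $1$, with equality at $t_0$. Thus $\rho/\tilde m\le R$ for a log-concave function $R$, with equality at $t_0$.

A log-concave function is at most $R(t_0)$ throughout at least one side of $t_0$. If $R(t_0)<1$, then $\rho<\tilde m$ on that side, which contradicts the comparison of integrals. Hence $\rho(t_0)\ge\tilde m(t_0)=v'(t_0)I(F(t_0))$, which proves \eqref{eq:pointwise}.

\emph{Step 3: rearrangement.} Put $U=u\circ F^{-1}$. This function is Lipschitz on $[0,1]$, and by \eqref{eq:pointwise},
\[
-1/I(1-y)\le U'(y)\le1/I(y)\quad\text{almost everywhere.}
\]
We may assume that $U$ is not constant. Let $V(r)$ be the Lebesgue measure of $\{U\le r\}$, and fix $r\in(\min U,\max U)$. The set $\{U>r\}$ is a countable disjoint union of intervals, with endpoints $y_i<y_i'$.

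We have $U=r$ at every endpoint other than $0$ and $1$. So as $\eta\downarrow0$, the set $\{r<U\le r+\eta\}$ contains an interval of length $(I(y_i)-o(1))\eta$ next to $y_i$, and one of length $(I(1-y_i')-o(1))\eta$ next to $y_i'$. These lengths are zero for $y_i=0$ and $y_i'=1$. Take finitely many $i$ at a time and then use subadditivity twice. Wherever $V$ is differentiable,
\[
V'(r)\ge\sum_i\big[I(y_i)+I(1-y_i')\big]\ge\sum_iI\big(1-(y_i'-y_i)\big)\ge I(V(r)).
\]
So the nondecreasing function $Q\circ V$ has derivative at least $1$ almost everywhere. It follows that $r_2-r_1\le Q(V(r_2))-Q(V(r_1))$ for $\min U<r_1<r_2<\max U$.

Let $U^*$ be the quantile function of $V$. If $U^*(y)<r_1<r_2<U^*(y')$, then $V(r_1)\ge y$ and $V(r_2)\le y'$. Hence $U^*(y')-U^*(y)\le Q(y')-Q(y)$ for $y<y'$. In other words, $Q-U^*$ is nondecreasing.

\emph{Step 4: comparison.} Put $\Lambda=e^{sU^*}/\int_0^1e^{sU^*}$. Both $\Lambda$ and $e^{sQ}$ integrate to one, and $e^{sQ}/\Lambda$ is nondecreasing. Thus $e^{sQ}-\Lambda$ changes sign at most once, from negative to positive, and $\int_y^1\Lambda\le\int_y^1e^{sQ}$ for every $y$. Since $\Lambda$ is nondecreasing, the left side of \eqref{eq:goal} equals
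\[
\max_y\int_y^1(\Lambda-e^\epsilon)\ \le\ \int_0^1(e^{sQ}-e^\epsilon)_+ .
\]
By \eqref{eq:model} this proves \eqref{eq:goal}.
\end{proof}

\subsection{Many Samples and Asymptotic Efficiency}

The prior alone can now deliver any level of privacy, for any number of samples.

\begin{corollary}\label{cor:many}
In the setting of Theorem~\ref{thm:concave}, let $\epsilon>0$ and $\delta\in(0,1)$. Then $k$ independent posterior samples are jointly $(\epsilon,\delta)$-DP whenever
\[
a\ge\max\Big\{1,\ \frac{4s\log(1/\delta)}{\epsilon},\ \frac{12ks^2(\epsilon+2\log(1/\delta))}{\epsilon^2}\Big\}.
\]
\end{corollary}
\begin{proof}
Put $\alpha=1+2\log(1/\delta)/\epsilon$ and $\lambda=(\alpha-1)s\le a/2$. Let $\psi=\Gamma'/\Gamma$. The Beta pair is symmetric, so Theorem~\ref{thm:concave} and Lemma~\ref{lem:renyi} give
\begin{align*}
(\alpha-1)D_\alpha(\pi_X\|\pi_{X'})&\le\log\frac{\Gamma(a+s+\lambda)\Gamma(a-\lambda)}{\Gamma(a+s)\Gamma(a)}\\
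&=\int_0^\lambda\big[\psi(a+s+r)-\psi(a-r)\big]dr\ \le\ \psi'(a/2)\,\lambda(s+\lambda).
\end{align*}
Since $\psi'(y)\le1/y+1/y^2$, we get $D_\alpha\le6\alpha s^2/a$. For $k$ samples the divergence is at most $\epsilon/2$. The second part of Lemma~\ref{lem:renyi} finishes the proof.
\end{proof}

Tempering inflates the asymptotic variance of OPS by the factor $1+4B/\epsilon$ \citep[Proposition~9]{wfs}. Pseudo-counts have no such cost.

\begin{proposition}\label{prop:eff}
Consider a concave model on a bounded polytope $\{A_1>0,\dots,A_m>0\}$, with i.i.d.\ data from an interior point $\theta_0$. Assume the conditions of the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv}, with Fisher information $\I$. Use the prior proportional to $\prod_jA_j^{a_n-1}$, where $1\le a_n=o(\sqrt n)$. For fixed $k$, the mean $\bar\theta$ of $k$ independent posterior samples satisfies
\[
\sqrt n(\bar\theta-\theta_0)\overset{\text{weakly}}{\longrightarrow}\cN\big(0,(1+1/k)\I^{-1}\big).
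\]
\end{proposition}
\begin{proof}
Let $\nu_n$ be the posterior of $h=\sqrt n(\theta-\theta_0)$ under the uniform prior. By the Bernstein--von Mises theorem, $\nu_n$ is within $o_P(1)$ in total variation of $\cN(\xi_n,\I^{-1})$, where $\xi_n$ converges weakly to $\cN(0,\I^{-1})$. So for a large fixed $R$ and all large $n$, with probability as close to one as we wish, $\nu_n(\|h\|\le R)\ge3/4$. Since $\nu_n$ is log-concave, Borell's lemma \citep{borell} then gives $\nu_n(\|h\|>tR)\le3^{-t/2}$ for $t\ge1$.

The stated prior reweights $\nu_n$ by $r_n(h)=\prod_j[A_j(\theta_0+h/\sqrt n)/A_j(\theta_0)]^{a_n-1}$. This tends to $1$ uniformly on compact sets, and it is at most $\exp(c\,a_n\|h\|/\sqrt n)$ for a constant $c$. Hence $\int|r_n-1|d\nu_n\to0$ in probability, and the same normal approximation holds under this prior. The $k$ samples are thus asymptotically $\xi_n$ plus independent $\cN(0,\I^{-1})$ errors.
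\end{proof}

The factor $1+1/k$ is the same as for $k$ samples drawn with no privacy requirement. By Corollary~\ref{cor:many}, it is attained under $(\epsilon_n,\delta_n)$-DP whenever $\epsilon_n\le1$, $\delta_n\le1/2$ and $\log(1/\delta_n)/\epsilon_n^2=o(\sqrt n)$.

\subsection{Discussions and caveats}

The curve $\delta_{a,s}$ is defined for every $a>0$, so one might expect Theorem~\ref{thm:concave} to extend to Dirichlet priors with $a<1$. It fails completely there.

\begin{proposition}\label{prop:threshold}
Let $0<a<1$, and let $r>1/(1-a)$ be an integer. There is a mixture of $2r$ known distributions, with the Dirichlet$(a,\dots,a)$ prior on its weights, and a sequence of neighboring datasets whose posteriors have total variation distance tending to $1$. Hence no $(\epsilon,\delta)$ with $\delta<1$ is valid for all $n$.
\end{proposition}
\begin{proof}
Call the weights $\theta_1,\dots,\theta_r,\theta_1',\dots,\theta_r'$, and put $t=\sum_i\theta_i$. Outcome $(i,j)$ has probability $(\theta_i+\theta_j')/(2r)$. Two further outcomes, $+$ and $-$, have probabilities $t/2$ and $(1-t)/2$.

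Take $K$ copies of every pair $(i,j)$, and put $y_{ij}=r(\theta_i+\theta_j')-1$. Since $\sum y_{ij}=0$, the log-likelihood is $K\sum(\log(1+y_{ij})-y_{ij})$ up to an additive constant. This expression is at most $-cK\|y\|^2$ everywhere, for some $c=c(r)>0$. It is at least $-K\|y\|^2$ when $\|y\|\le1/2$. The affine map $y$ vanishes exactly on the segment $\theta_i=t/r$, $\theta_j'=(1-t)/r$, which has codimension $2r-2$ in the simplex.

Fix $\eta>0$. The prior density is bounded near the part of this segment with $\eta\le t\le1-\eta$. So the unnormalized posterior mass of $\{\eta\le t\le1-\eta\}$ is $O(K^{-(r-1)})$. Now consider the region where $\theta_i\le K^{-1/2}$ for all $i$, and $|\theta_j'-1/r|\le K^{-1/2}$ for all $j<r$. There $K\|y\|^2=O(1)$, and its prior mass has order $K^{-(ra+r-1)/2}$. Since $ra<r-1$, this is of larger order.

By symmetry, the posterior of $t$ therefore converges weakly to the uniform law on $\{0,1\}$. Appending the record $+$ makes it converge to the point mass at $1$. Appending $-$ makes it converge to the point mass at $0$.
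\end{proof}

For $a=1/2$, six components suffice.

\paragraph{Computation.}
The posteriors of this section are log-concave, so standard samplers apply. Those of Section~3 may be hard to sample, and we make no claim about running time. In both cases, a sampler with total variation error at most $\eta$ on every dataset adds $(1+e^\epsilon)\eta$ to $\delta$ \citep[Proposition~10]{wfs}.

\section{Related work}\label{sec:related}

Privacy of posterior sampling under bounded or Lipschitz log-likelihoods is due to \citet{mir}, \citet{dimitrakakis} and \citet{wfs}. It is an instance of the exponential mechanism \citep{mt}. The most recent general treatment that we know is by \citet{zhou}. They express the R\'enyi loss through posterior exponential moments of one log-likelihood ratio, and control these moments for categorical, Gaussian and generalized linear models. Lemma~\ref{lem:moments} supplies such moments for all polynomial models, uniformly over datasets. We know of no earlier worst-case guarantee for this class. Two other approaches to unbounded likelihoods change the problem. \citet{jewson} replace the log-likelihood by a bounded loss. \citet{hu} contaminate the data and obtain privacy with high probability over i.i.d.\ datasets.

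For Section~4, the closest results are the R\'enyi bounds for conjugate Beta and Dirichlet posteriors \citep{geumlek,ponnoprat,zhou}. They already show that pseudo-counts provide privacy, by calculating with the closed form of the posterior. Theorem~\ref{thm:concave} shows that the conjugate case is extremal among all concave models. \citet{minami} treated convex Lipschitz losses with strongly log-concave priors, and \citet{gll} found the sharp Gaussian curve in that setting. Their Lipschitz assumption fails even for the Bernoulli likelihood on $(0,1)$.

Our proofs borrow several ideas. Deriving a privacy curve from an isoperimetric comparison comes from \citet{gll}, and using localization for privacy comes from \citet{gllst}. Inequality \eqref{eq:pointwise} is a weighted relative of the cross-ratio isoperimetric inequality \citep{lv}, and the subadditivity argument that follows it is in the manner of \citet{bobkov}. Dimension-free estimates for polynomials under a log-concave measure, which cover the case $N=0$ of Lemma~\ref{lem:moments}, were proved by localization by \citet{cw} and \citet{nsv}. Here we need them under a tilt that destroys log-concavity, at a cost only polynomial in its degree.

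\section{Conclusion and future work}

We showed that posterior sampling remains private in two broad classes of models with unbounded log-likelihood. In polynomial models, a bound on the prior average of the log-likelihood suffices, at an additional loss of order $\beta D\log(nD/\delta)$ for $\beta\le1$. In concave models the dependence on $n$ disappears, and the worst case is exactly the Beta--Bernoulli model.

We have not found the sharp constants in Theorem~\ref{thm:poly}. It would also be useful to know which latent variable models with non-concave likelihoods avoid the $\log n$ term, and whether similar results hold when the likelihood is a rational function of the parameters.

\end{document}
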